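# Critical Temperatures for Quantal Response Equilibria in Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Logit quantal response equilibria (QRE) of mean field games are unique, and fixed-point iteration finds them, once the temperature is high enough. We determine how high it must be in the worst case. The games have horizon $T$, rewards that are $L$-Lipschitz in the mean field, and possibly time-dependent transitions that do not depend on the mean field.

For QRE built on optimal values, the threshold is $(c_*+o(1))LT^{3/2}$ with an explicit $c_*\approx0.424$ if the number of states is unrestricted. It is $\Theta(LT(\log T)^{S-2})$ for any fixed number $S\ge2$ of states.

For QRE built on policy values, with $m$ actions, at least three states and no reward bound, the uniqueness threshold is $\Theta(L\kappa_m^T)$ for an explicit $\kappa_m>1.199$. The convergence threshold exceeds it by a factor of at most $O_m(\sqrt T)$. With at least five states and rewards bounded by a fixed $R$, both thresholds are $\Theta((L+R)T)$.

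## Introduction

Mean field games (MFGs) describe a large population through one representative agent and a state distribution, the mean field (MF). Their Nash equilibria are PPAD-hard to compute even when transitions ignore the population (Yardim, Goldman, and He 2024). A common remedy lets agents choose by a softmax at temperature $\alpha>0$ (Guo et al. 2019; Cui and Koeppl 2021). This is also a classical model of bounded rationality (McKelvey and Palfrey 1995, 1998).

In a dynamic game, one must decide which values enter the softmax. Eich et al. (2025) compare three choices. Optimal values give Q\*RE, also called Boltzmann equilibria. The values of the policy itself give Q$^\pi$RE, and soft values give entropy-regularized equilibria (RE). Their Proposition 3 shows that generalized fixed-point iteration (GFPI) converges in all three cases for sufficiently large $\alpha$. Since high temperatures push every policy toward uniform play, the worth of this guarantee depends on how large $\alpha$ has to be.

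Earlier work gives sufficient conditions. The condition of Cui and Koeppl (2021, Thm. 3), which covers Q\*RE and RE, multiplies the Lipschitz constants of the maps from MFs to values and from policies to MFs. In our setting these can be of order $LT$ and $T$, which gives order $LT^2$ at best. Aydın, Başar, and Saldi (2025) and Yan, Aydın, and Başar (2026) refine such conditions for discounted regularized games through spectral radii of majorizing operators. We know of no matching upper and lower bounds in the horizon for either kind of QRE.

We prove such bounds for MF-independent transitions. For RE, an elementary argument gives a threshold linear in $T$, which serves as our benchmark. Our contributions are:

- We find the Q\*RE threshold for unrestricted state spaces, including its leading constant (Thm. 1).
- We show that for a fixed number of states, each state beyond the second costs Q\*RE exactly one factor of $\log T$ (Thm. 2).
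- We show that Q$^\pi$RE need an exponentially large temperature when rewards are unrestricted, and we identify the base of the exponential (Thm. 3).
- We show that a fixed reward bound makes the Q$^\pi$RE threshold linear, which reverses the ranking of the two QRE notions (Thm. 4).

Each lower bound is a game with two equilibria. The bounds therefore cannot be improved by changing the metric or by averaging the iterates.

## Equilibria in MFGs

This section fixes the model and the thresholds, and then provides two tools. The lower bounds are proved in the examples section and the upper bounds in the appendix.

*Notation: $\|\cdot\|$ is the $L_1$ norm on measures and $\|\cdot\|_\infty$ is the maximum norm. A dot denotes the derivative in a scalar parameter $\theta$. We write $\mathbb E_{t,x}$ for expectation along a trajectory started in state $x$ at time $t$.*

### Mean Field Games

Time runs over $t=0,\dots,n$, where $n=T-1\ge1$. A game consists of finite state and action sets, an initial distribution $\mu_0$, kernels $p_t$ and rewards $r_t(x,u,\mu)$. A Markov policy $\pi$ induces the MF $\Gamma_{\mathcal M}(\pi)=(\mu_t)_t$, where $\mu_t$ is the law of $x_t$. Two assumptions hold throughout.

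**Assumption 1.** The kernels $p_t(x'\mid x,u)$ do not depend on the MF.

**Assumption 2.** $|r_t(x,u,\mu)-r_t(x,u,\nu)|\le L\|\mu-\nu\|$ for all arguments, where $L>0$.

Let $\mathcal G(T,L,R,S,m)$ be the class of such games with $|r_t|\le R$, at most $S$ states and at most $m$ actions. Here $R>0$ and $S,m\ge2$, and the value $\infty$ removes a restriction. Proposition 3 of Eich et al. covers all these games, so our lower bounds apply to it directly. Our upper bounds need Assm. 1.

### Notions of Equilibria

A *table* $\rho=(\rho_t(x,u))$ is a reward function with no MF argument. Starting from $V_{n+1}=0$, set
$$Q_t(x,u)=\rho_t(x,u)+\sum_{x'}p_t(x'\mid x,u)V_{t+1}(x'),\qquad \pi_t(\cdot\mid x)=\operatorname{softmax}\big(Q_t(x,\cdot)/\alpha\big).$$
The three notions differ in the definition of $V_t(x)$:
$$\text{Q}^*\text{RE: }\max_uQ_t(x,u),\qquad \text{Q}^\pi\text{RE: }\sum_u\pi_t(u\mid x)Q_t(x,u),\qquad \text{RE: }\alpha\log\sum_ue^{Q_t(x,u)/\alpha}.$$
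We call $\pi$ the *response* to $\rho$. An *equilibrium* is a policy $\pi$ that is the response to the table $r(\mu)=(r_t(\cdot,\cdot,\mu_t))_t$ for $\mu=\Gamma_{\mathcal M}(\pi)$. Equilibria exist by Brouwer's theorem.

GFPI computes $\mu^k=\Gamma_{\mathcal M}(\pi^k)$ and then $\pi^{k+1}=\operatorname{softmax}(Q^k/\alpha)$. For Q\*RE and RE, $\pi^{k+1}$ is the response to $r(\mu^k)$. For Q$^\pi$RE, $Q^k$ is the Q-function of the *old* policy $\pi^k$ for $r(\mu^k)$, so values lag by one iteration.

**Definition 1 (Critical temperatures).** For a class of games, $\alpha_{\rm u}$ is the supremum of the temperatures at which some game has two equilibria. Likewise, $\alpha_{\rm c}$ is the supremum of the temperatures at which, for some game, GFPI fails to converge to one common equilibrium from all initial policies. Superscripts $*$ and $\pi$ indicate the notion.

Equilibria are fixed points of GFPI, so $\alpha_{\rm u}\le\alpha_{\rm c}$.

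### Sensitivity of Responses

The first tool combines the likelihood-ratio formula (Williams 1992) with the orthogonality of martingale increments. For a table $D$ and a policy $\pi$, put
$$\xi_j=D_j(x_j,u_j)-\sum_u\pi_j(u\mid x_j)D_j(x_j,u).$$

**Lemma 1.** (a) If $\pi=\operatorname{softmax}(Q/\alpha)$ and $\dot Q=D$, then for every function $f$ on states,
$$\alpha\langle f,\dot\mu_t\rangle=\mathbb E\Big[f(x_t)\sum_{j<t}\xi_j\Big].$$
Consequently,
$$\alpha\|\dot\mu_t\|\le\mathbb E\Big|\sum_{j<t}\xi_j\Big|\le\Big(\sum_{j<t}\mathbb E\xi_j^2\Big)^{1/2}\le\Big(\sum_{j<t}\|D_j\|_\infty^2\Big)^{1/2}.$$

(b) If $D$ is the Q-function of $\pi$ for a table $h$, then $\mathbb E_{t,x}\sum_{j\ge t}\xi_j^2\le\mathbb E_{t,x}\big(\sum_{j\ge t}h_j(x_j,u_j)\big)^2$.

*Proof.* (a) The log-probability of a trajectory up to $x_t$ has derivative $\sum_{j<t}\xi_j/\alpha$. The $\xi_j$ are martingale differences with conditional variance at most $\|D_j\|_\infty^2$. (b) Reveal actions and states alternately. The $\xi_j$ are among the increments of the Doob martingale of the total reward. ∎

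To compare the responses to $r(\mu)$ and $r(\nu)$, we interpolate linearly between these tables, in direction $h=r(\nu)-r(\mu)$. The values are Lipschitz in $\theta$, so it suffices to bound $\|\dot\mu_t\|$ at points of differentiability.

The second tool turns high sensitivity into multiplicity.

**Lemma 2.** Let tables $\rho,\rho'$ have distinct responses with MFs $\mu,\mu'$, and suppose that
$$\|\rho'_t-\rho_t\|_\infty\le L\|\mu'_t-\mu_t\|\quad\text{for all }t.$$
Then both responses are equilibria of an $L$-Lipschitz game whose rewards lie between $\rho$ and $\rho'$. For Q\*RE, there is also such a game in which GFPI alternates between them.

The hypothesis holds for $\rho'=\rho+\theta h$ and small $\theta>0$ if $h\ne0$ and, at $\theta=0$,
$$L\|\dot\mu_t\|>\|h_t\|_\infty\quad\text{whenever }h_t\ne0.\tag{1}$$

*Proof.* Let $\lambda_t(\nu)=\min\{1,\|\nu-\mu_t\|/\|\mu'_t-\mu_t\|\}$, with $\lambda_t=0$ if the denominator vanishes. The rewards $\rho_t+\lambda_t(\nu)(\rho'_t-\rho_t)$ are $L$-Lipschitz in $\nu$. They equal $\rho$ at $\mu$ and $\rho'$ at $\mu'$. The rewards $\rho'_t+\lambda_t(\nu)(\rho_t-\rho'_t)$ give the cycle. The last claim is the definition of the derivative. ∎

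**The linear benchmark.** We record the easy case for comparison and claim no novelty for it. For RE, $\dot Q$ is the Q-function of the current response for $h$, and $h_0=0$. Lemma 1 gives $\alpha\|\dot\mu_t\|\le nL\max_s\|\mu_s-\nu_s\|$, so GFPI contracts for $\alpha>nL$.

Conversely, let agents choose a state $x\in\{\pm1\}$ at time $0$ and keep it. Take $\rho=0$ and $h_t=x$ for $t\ge1$. Then $\|\dot\mu_t\|=n/\alpha$ for all three notions, so $\alpha_{\rm u}\ge nL$ in every class.

## Learning Quantal Response Equilibria

### Optimal values

Q\*RE agents evaluate an optimal continuation that they do not follow, so Lemma 1(b) is unavailable. The same future reward can be at stake in every decision, and the state can add up the resulting biases.

**Theorem 1.** Let $S=\infty$, with $L,R,m$ arbitrary. As $T\to\infty$, both $\alpha^*_{\rm u}$ and $\alpha^*_{\rm c}$ equal
$$(c_*+o(1))\,LT^{3/2},\qquad c_*=\frac{3^{9/4}}{2^{3/2}\pi^2}=0.4243\ldots$$
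The lower bound uses two actions and $O(T^2)$ states. If $R=\infty$, then for each $\epsilon>0$ and all large $T$, it holds with constant $c_*-\epsilon$ for two equilibria whose final MFs are at least $c(\epsilon)>0$ apart.

The constant comes from the first eigenfunction of the one-dimensional 3-Laplacian. Let $\omega=\int_0^1(1-z^3)^{-1/3}dz=2\pi/3^{3/2}$, and define $Z,Y$ on $[0,1]$ by
$$\int_{Z(s)}^1(1-z^3)^{-1/3}dz=\omega s,\qquad Y=-Z'=\omega(1-Z^3)^{1/3}.$$
Then $Z$ decreases from $1$ to $0$, $Y$ increases from $0$ to $\omega$, and $(Y^2)'=2\omega^3Z^2$. Let $\gamma=\sqrt{2/\pi}$ be the mean absolute value of a standard Gaussian. Since $c_*=\gamma/\sqrt{2\omega^3}$,
$$Z(s)=\int_s^1Y,\qquad \gamma\Big(\int_0^sZ^2\Big)^{1/2}=c_*Y(s).\tag{2}$$
The first identity plays the role of the backward equation and the second that of the forward equation.

With few states, the biases can only be added up imperfectly.

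**Theorem 2.** Fix $S\ge2$, with $L,R,m$ arbitrary. Both $\alpha^*_{\rm u}$ and $\alpha^*_{\rm c}$ are $\Theta(LT(\log T)^{S-2})$, with constants depending only on $S$.

The exponent $S-2$ is that of the coin problem for branching programs (Brody and Verbin 2010; Steinberger 2013; see also Cohen, Ganor, and Raz 2014). Our upper bound is a reduction to that problem. For the lower bound, the same $S$ states must both amplify a bias and give agents the incentive that creates it.

In both theorems, the lower bounds also yield games in which GFPI has a cycle of length two.

### Policy values

The map $B(q)=\langle\operatorname{softmax}(q),q\rangle$ on $\mathbb R^m$ can expand distances (Asadi and Littman 2017). Let $\kappa_m>1$ be the unique solution of
$$(\kappa-1)e^{2\kappa}=(m-1)(\kappa+1).$$
It increases with $m$, with $\kappa_2=1.1996\ldots$ and $\kappa_m\sim\frac12\log m$. The variance bound below is the maximal varentropy found by Reeb and Wolf (2015), in a parametrization suited to $B$.

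**Lemma 3.** Let $\kappa=\kappa_m$, $\pi=\operatorname{softmax}(q)$ and $A_u=q_u-B(q)$. Then $\partial_uB=\pi_u(1+A_u)$ and
$$\sum_u\pi_uA_u^2\le\kappa^2-1,\qquad\sum_u|\partial_uB|\le\kappa.$$
Equality holds at $q^\circ=(\kappa-1,-\kappa-1,\dots,-\kappa-1)$. There $B=0$, and the first action has probability $\bar p=(\kappa+1)/(2\kappa)$.

*Proof.* The gradient formula and the claims about $q^\circ$ are direct computations.

The variance $v=\sum_u\pi_uA_u^2$ equals $\operatorname{Var}_\pi(\log\pi)$ and attains a positive maximum on the closed simplex. On the support of a maximizer, $0=\partial_uv=\pi_u(A_u^2+2A_u-v)$. Hence $A_u\in\{k-1,-k-1\}$, where $k=\sqrt{1+v}$.

Since $A$ has mean zero, the two values carry masses in the ratio $(k+1):(k-1)$. If they are taken by $a$ and $b$ actions, then $(k-1)e^{2k}/(k+1)=b/a\le m-1$. The left side increases in $k$, so $k\le\kappa$.

Finally, $\sum_u\pi_u|1+A_u|\le\sqrt{1+v}$ for every $q$ by Cauchy–Schwarz. ∎

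**Theorem 3.** Let $S\ge3$, $R=\infty$, $m<\infty$ and $\kappa=\kappa_m$. Then
$$\tfrac17L\kappa^{T-2}\le\alpha^\pi_{\rm u}\le11L\kappa^{T-1},\qquad\alpha^\pi_{\rm c}\le C_mL\sqrt T\,\kappa^T.$$
Moreover, there is $c_m>0$ such that for every $\alpha\le c_mL\kappa^T$, some three-state game has two Q$^\pi$RE whose final MFs are at least $c_m$ apart.

Eich et al. (2025, Thm. 1) interpret Q$^\pi$RE as a first-order approximation of RE. Thm. 3 shows that this approximation does not preserve stability: an exponentially weak interaction can create distant Q$^\pi$RE in a game whose RE is unique. The example has rewards of the order of $\alpha$. Bounding the rewards changes the answer.

**Theorem 4.** Let $R<\infty$, with $m$ arbitrary. Then $\alpha^\pi_{\rm c}\le20(L+R)T$. If $S\ge5$ and $T$ is large enough in terms of $L/R$, then $\alpha^\pi_{\rm u}\ge(L+R)(T-1)/7$.

### Receding horizons

A receding horizon (RH) equilibrium of Eich et al. solves one MFG per planning window. Each window starts from the MF that the previous one reaches after one step.

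**Corollary 1.** Suppose the first window has $W$ stages, $2\le W\le T$, and no window is longer. For either QRE notion, the uniqueness threshold for RH equilibria is $\alpha_{\rm u}$ of $\mathcal G(W,L,R,S,m)$, whatever $T$ is. Above $\alpha_{\rm c}$ of that class, GFPI converges in every window.

*Proof.* Pad shorter windows with zero rewards and induct over the windows. For the converse, use a game with two equilibria as the first window. ∎

## Examples

We now prove the lower bounds. The two Q\*RE examples rest on one observation: an arbitrarily small penalty dictates which continuation agents *anticipate*, while their actual play stays almost uniform.

**Lemma 4.** Let $\sigma$ be a deterministic Markov policy and let $D$ be its Q-function for a table $h\neq0$. Define $\xi_j$ from $D$ and the uniform policy. Suppose that whenever $h_t\ne0$, some $f_t$ with $|f_t|\le1$ satisfies, under uniform play,
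$$L\,\mathbb E\Big[f_t(x_t)\sum_{j<t}\xi_j\Big]>\alpha\|h_t\|_\infty.\tag{3}$$
Then Lemma 2 applies to Q\*RE with arbitrarily small tables.

*Proof.* Take $\rho_t(x,u)=-c\,\mathbf 1\{u\ne\sigma_t(x)\}$ with $c>0$. Then $\sigma$ is strictly optimal at every time and state, and it remains so for $\rho+\theta h$ with small $|\theta|$. The optimal Q-function is therefore $\rho+\theta D$. As $c\to0$, the response to $\rho$ tends to the uniform policy. By Lemma 1(a) and continuity, (3) implies (1) for small $c$. ∎

### A running vote (Theorem 1)

Fix a small $\eta>0$. Put $y_t=Y(t/n)\mathbf 1\{t\ge\eta n\}$ and $z_j=\sum_{s>j}y_s\le\omega n$. The actions are $\pm1$, and the state is
$$x_t=\Big(u_{t-1},\ \sum_{j<t}\lfloor z_j\rfloor u_j\Big),\qquad u_{-1}=1.$$
This needs $O(n^2)$ states. Let $h_t=y_tu_{t-1}$, and let $\sigma$ repeat the previous action. Then $D_j(x_j,u)=y_ju_{j-1}+z_ju$, so $\xi_j=z_ju_j$. Let $f_t$ be the sign of the second coordinate of the state.

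Uniformly in $j$,
$$z_j/n\ge\min\{Z(\eta),Z(j/n)\}-o(1)\ge Z(\eta)Z(j/n)-o(1).$$
By Lemma 5 in Appendix A and (2), uniformly in $t$,
$$\mathbb E\Big[f_t\sum_{j<t}\xi_j\Big]\ge\mathbb E\Big|\sum_{j<t}z_ju_j\Big|-2n\ge n^{3/2}\big(Z(\eta)c_*Y(t/n)-o(1)\big).$$
Put $a=Z(\eta)c_*-\eta$. For large $n$ and $t\ge\eta n$, the right side is at least $(a+\eta/2)n^{3/2}y_t$, because $y_t\ge Y(\eta)>0$. Thus (3) holds for $\alpha\le aLn^{3/2}$, and $a\to c_*$ as $\eta\to0$.

To separate the equilibria when $R=\infty$, take
$$\alpha=aLn^{3/2},\qquad c=\beta\alpha/\sqrt n,\qquad\theta=c/(4\omega n),$$
where $\beta>0$ is a constant. Since $2\theta z_j<c$, the policy $\sigma$ is still optimal. Let $\mu^{c,\theta}$ be the MF of $\operatorname{softmax}((\rho+\theta D)/\alpha)$.

Differentiating trajectory probabilities twice shows that second derivatives of $\mu_t$, along directions in $Q$ of maximum norms $g$ and $g'$, have norm at most $2ngg'/\alpha^2$. Terms of $D$ that do not depend on $u$ play no role. Hence
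$$\big\|\mu^{c,\theta}_t-\mu^{c,0}_t-\theta\dot\mu^{0,0}_t\big\|\le\frac{2n\cdot\theta\omega n\,(c+\theta\omega n)}{\alpha^2}\le3\omega\beta\,\frac{\theta n^{3/2}}\alpha.$$
Choose $\beta$ with $3\omega\beta\le\eta Y(\eta)/2$. Then $\|\mu^{c,\theta}_t-\mu^{c,0}_t\|\ge\theta y_t/L$ for all $t$, so Lemma 2 applies. At $t=n$, the distance is at least $\beta a/4$, independently of $T$. ∎

### A read-once formula (Theorem 2)

We use an AND–OR amplifier in the tradition of Valiant (1984). Let $d=S-1$ and $k=\lfloor d^{-1}\log_4(n/2)\rfloor$. We may assume $k\ge1$, since the benchmark covers bounded $n$.

**The formula.** The leaves take values $\pm1$, with $+1$ meaning true. Gates on level $i=1,\dots,d$ have $b_i$ children, and are AND for odd $i$ and OR for even $i$. The *neutral* value is $+1$ for AND and $-1$ for OR.

Let independent leaves equal $-1$ with probability $q_0$. A level-$i$ gate then outputs its neutral value with probability $q_i=(1-q_{i-1})^{b_i}$. Set $\tau_i=2^{-k}$ for $i<d$ and $\tau_d=1/2$. At $q_0=1/2$, choose each $b_i$ minimal with $q_i\le\tau_i$.

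Then $q_i\ge\tau_i/2$ and $b_i\le k2^{k+1}\le4^k$, so the formula $F$ has $N\le n/2$ leaves. Moreover,
$$\Big|\frac{d\log q_i}{d\log q_{i-1}}\Big|=\frac{b_iq_{i-1}}{1-q_{i-1}}\ge\log\frac1{q_i}\ge\log\frac1{\tau_i}.$$
For uniform leaves $u_j$, the sum $I(F)=\sum_j\mathbb E[Fu_j]$ is the derivative of $\mathbb EF$ in the common mean of the leaves. Since $F$ is monotone,
$$I(F)=\Big|\frac{dq_d}{dq_0}\Big|\ge\tfrac12(\log2)^dk^{d-1}.$$

**The game.** The first $N$ actions set the leaves from left to right, and later actions have no effect. The state is the function of the remaining leaves to which $F$ has been reduced.

This function is determined by the highest ancestor of the next leaf that already has a completed non-neutral child. If no such ancestor exists, call the leaf *active*. At each time there are thus at most $d+1=S$ states. Let $h_t=F$ during the $K=n-N+1\ge n/2$ stages $t\ge N$, and $h_t=0$ before.

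**The anticipated play.** Assign default values from the top down. The root gets $+1$. The first child of a gate inherits the gate's default, and every other child gets the gate's neutral value. Let $\sigma$ play the leaf defaults. When its leaves are set by $\sigma$, every subformula evaluates to its default.

Consider the path from leaf $j$ to the root. No sibling to the right of this path is a first child, so under $\sigma$ all of them are neutral. If leaf $j$ is active, the siblings to the left are neutral too, and $D_j(x_j,u)=Ku$. If it is not active, neither $D_j$ nor $F$ depends on $u_j$. Therefore $\xi_j=Ku_j\mathbf 1\{j\text{ active}\}$ for $j<N$, later $\xi_j$ vanish, and
$$\mathbb E\Big[F\sum_j\xi_j\Big]=K\,I(F).$$
Condition (3) holds for all $\alpha<LKI(F)$. This bound is at least a constant times $LT(\log T)^{S-2}$, with the constant depending only on $S$. ∎

### A switching chain (Theorem 3)

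The states are $+1$, $-1$ and an absorbing state $o$ with zero rewards. Agents start in $+1$. In the states $\pm1$, the table is $\rho_t=\alpha q^\circ$, and the first action keeps the state. The other actions lead to $o$ at time $0$ and flip the sign at later times. Let $h_n=x$ on $\pm1$, and let $h$ vanish elsewhere.

At $\theta=0$, all $V_t$ vanish by Lemma 3. The gradient of $B$ at $q^\circ$ gives weight $(\kappa+1)/2$ to keeping the sign and total weight $-(\kappa-1)/2$ to flipping it. Hence $\dot V_t(x)=\kappa^{n-t}x$ for $t\ge1$ and $x=\pm1$. The state $o$ records the first decision, so
$$\alpha\|\dot\mu_n\|\ge2\alpha|\dot\mu_n(o)|=2\bar p(1-\bar p)\kappa^{n-1}=\tfrac12(1-\kappa^{-2})\kappa^{n-1}>\tfrac17\kappa^{n-1}.$$
Thus (1) holds for $\alpha\le L\kappa^{n-1}/7$.

For the separation, rescale so that $\alpha=1$. The entries of the Hessian of $B$ are polynomials in $\pi_u$ and $\partial_uB$, so they are bounded. For all $\theta$ and $1\le t<n$, Lemma 3 gives
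$$\|\dot V_t\|_\infty\le\kappa^{n-t},\qquad\|\ddot V_t\|_\infty\le\kappa\|\ddot V_{t+1}\|_\infty+O_m(\kappa^{2(n-t)}).$$
Hence $\|\ddot V_1\|_\infty=O_m(\kappa^{2n})$. Take $\theta=\theta_0\kappa^{1-n}$ with $\theta_0>0$ small and depending only on $m$. Then $V_1(+1)\ge\theta_0/2$, so $\mu_n(o)$ moves by at least a positive constant depending only on $m$. Lemma 2 applies once $L\kappa^n$ exceeds a constant depending only on $m$. ∎

### A chain with lotteries (Theorem 4)

Take $m=2$, $\kappa=\kappa_2$, $\alpha=Rn/6$ and $N=\lceil n/2\rceil$. We modify the switching chain as follows.

- Remove its rewards, and freeze all states from time $N$ on.
- Add absorbing states *win* and *lose*. They pay $\pm3\alpha/(n-N+1)$ at each stage $t\ge N$, which is at most $R$ in absolute value.
- In states $\pm1$ before time $N$, the first action leads to *win* with probability $(\kappa-1)/3$. The second leads to *lose* with probability $(\kappa+1)/3$. Otherwise the agent moves as before.

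Before time $N$, the Q-values in the states $\pm1$ are again $\alpha q^\circ$. Let $h_N=x$ on $\pm1$, with $h=0$ elsewhere. The growth factor per step becomes
$$\frac{\kappa+1}2\Big(1-\frac{\kappa-1}3\Big)+\frac{\kappa-1}2\Big(1-\frac{\kappa+1}3\Big)=\kappa-\frac{\kappa^2-1}3>1.05.$$
So $|\dot\mu_N(o)|$ is at least an absolute constant times $1.05^N/\alpha$, and (1) holds once $n$ is large in terms of $L/R$. Together with the benchmark, this gives $\alpha^\pi_{\rm u}\ge\max\{Ln,Rn/6\}\ge(L+R)n/7$. ∎

## Conclusion

For MF-independent transitions, we have quantified the high-temperature guarantee of Eich et al. The two QRE notions lose stability for different reasons. Q\*RE agents react repeatedly to a continuation they will not play, whereas Q$^\pi$RE agents amplify value differences backward in time.

Several questions remain. A factor $\sqrt T$ separates our bounds on $\alpha^\pi_{\rm c}$ in Thm. 3. The examples use time-dependent data. We bound the distance between the two equilibria from below only where Thms. 1 and 3 say so. Matching bounds for MF-dependent transitions are open.

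## A Proof of Theorem 1

We start with an application of Lindeberg's replacement method.

**Lemma 5.** Let $\xi_j$, $j<t\le n$, be martingale differences with conditional variances at most $b_j^2$ and $|\xi_j|\le2b_j$, for constants $0\le b_j\le b$. Then
$$\mathbb E\Big|\sum_j\xi_j\Big|\le\gamma\Big(\sum_jb_j^2\Big)^{1/2}+O(bn^{1/3}).$$
If the $\xi_j$ are $b_j$ times independent uniform signs, equality holds up to $O(bn^{1/3})$.

*Proof.* The function $f(x)=\sqrt{x^2+a^2}$ is convex, lies within $a$ of $|x|$, and satisfies $|f'''|\le a^{-2}$. Going from the last index to the first, replace $\xi_j$ by an independent centered Gaussian of variance $b_j^2$.

In each Taylor expansion, the first-order terms vanish. The second-order term can only increase, and it is unchanged in the case of signs. The third-order terms are $O(b^3/a^2)$. The total error is $O(a+nb^3/a^2)$, and we take $a=bn^{1/3}$. ∎

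*Upper bound.* Fix $\eta>0$ and put $y_t=Y(t/n)+\eta$. For two MFs, let $\delta=\max_t\|\mu_t-\nu_t\|/y_t$. The maximum is nonexpansive, so along the interpolation,
$$\|\dot Q_j\|_\infty\le L\delta\sum_{s\ge j}y_s\le L\delta n\big(Z(j/n)+\eta+o(1)\big).$$
Lemma 1(a), Lemma 5 and (2) give, uniformly in $t$ and over all games,
$$\alpha\|\dot\mu_t\|\le L\delta n^{3/2}\big(c_*Y(t/n)+\eta\sqrt{t/n}+o(1)\big).$$
The function $Y^2$ is concave with $Y(0)=0$ and $Y(1)=\omega>1$, so $\sqrt s\le Y(s)$. For large $n$, the right side is therefore at most $(c_*+\eta)Ln^{3/2}\delta y_t$.

For $\alpha>(c_*+\eta)Ln^{3/2}$, the GFPI map on MFs is thus a contraction in this weighted metric. The policies converge by continuity. Let $\eta\to0$. ∎

## B Proof of Theorem 2

A *program of width $w$* reads at most $T$ independent uniform signs $s_j$. It starts in a fixed state of $\{1,\dots,w\}$, updates $x_{j+1}=\phi_j^{s_j}(x_j)$, and outputs a function $F\in[-1,1]$ of its last state. As before, $I(F)=\sum_j\mathbb E[Fs_j]$. The next lemma is the infinitesimal form of Steinberger's (2013) theorem. We include his argument for completeness.

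**Lemma 6.** For $w\ge2$ and $\ell=\lceil2\log_2T\rceil+1$, every such program has $I(F)\le2(2\ell)^{w-2}$.

*Proof.* Let $a_w$ be the supremum of $I(F)$ at width $w$. Let $v_j(x)$ be the expected output from state $x$ at step $j$. Then
$$\mathbb E[Fs_j]=\tfrac12\mathbb E\big[v_{j+1}(\phi_j^+(x_j))-v_{j+1}(\phi_j^-(x_j))\big].$$
Call a step *idle* if $\phi_j^+=\phi_j^-$. Idle steps contribute zero.

For $w=2$, the gap $g_j=|v_j(1)-v_j(2)|\le2$ is nondecreasing in $j$. At a non-idle step, one value of $v_j$ is the midpoint of the two values of $v_{j+1}$. Hence $g_j\le g_{j+1}/2$ and $\mathbb E[Fs_j]\le g_{j+1}/2\le g_{j+1}-g_j$. Summing gives $a_2\le2$.

For $w\ge3$, order the states at each step by $v_j$, breaking ties arbitrarily. Swap outgoing edges so that $\phi_j^+(x)\ge\phi_j^-(x)$ for all $x$. This preserves $v_j$ and the law of $x_j$, and it cannot decrease $I(F)$. Two bijections that are ordered pointwise coincide. So at every non-idle step, at least one of the two maps is not injective.

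Number the non-idle steps and split them into residue classes modulo $\ell$. Fix a class and discard its last step, which contributes at most $1$. Keep the other signs of the class free, and fix all remaining signs at random. The expected $I$ of the restricted function is the contribution of the free steps.

Each free step is followed by a run of $\ell-1$ fixed non-idle steps. With probability at least $1-T2^{1-\ell}\ge1-1/T$, every such run contains a non-injective map. In that event, at most $w-1$ states are reachable after each run, so the restricted function has a program of width $w-1$. Otherwise its $I$ is at most $T$.

Each class thus contributes at most $a_{w-1}+2$. The bound follows from $a_w\le\ell(a_{w-1}+2)$. ∎

*Upper bound.* Let $\delta=\max_t\|\mu_t-\nu_t\|>0$ and $\epsilon=2TL\delta/\alpha$. Along the interpolation, $\|\dot Q_j\|_\infty\le TL\delta$, so $|\dot\pi_j|\le\epsilon\pi_j$ entrywise. The state kernels $P_j$ induced by $\pi$ then satisfy $|\dot P_j|\le\epsilon P_j$. Hence $P_j^\pm=P_j\pm\dot P_j/\epsilon$ are stochastic matrices.

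Run the chain with kernels $P_j^{s_j}$, where the signs are independent with mean $s$. The averaged kernels are $P_j+s\dot P_j/\epsilon$. For $|f|\le1$, the derivative of $\mathbb Ef(x_t)$ at $s=0$ is therefore $\langle f,\dot\mu_t\rangle/\epsilon$.

Sampling the initial state and all possible transitions in advance writes this chain as a mixture of programs of width $S$. For each program, the same derivative is $I(F)$. Lemma 6 gives $\|\dot\mu_t\|\le2\epsilon(2\ell)^{S-2}$, so GFPI contracts for $\alpha>4LT(2\ell)^{S-2}$. ∎

## C Proof of Theorem 3

Let $G=\kappa/(\kappa-1)$. Games with fewer than $m$ actions are covered because $\kappa_m$ increases with $m$.

*Uniqueness.* Let two equilibria have MFs at distance $\delta=\max_t\|\mu_t-\nu_t\|$. Along the interpolation, Lemma 3 gives $\|\dot Q_j\|_\infty\le L\delta+\kappa\|\dot Q_{j+1}\|_\infty$, and hence $\|\dot Q_j\|_\infty\le GL\delta\kappa^{n-j}$. By Lemma 1(a),
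$$\alpha\delta\le G(1-\kappa^{-2})^{-1/2}L\kappa^n\delta\le11L\kappa^n\delta,$$
where we used $\kappa\ge\kappa_2$. For $\alpha>11L\kappa^n$, this forces $\delta=0$, so the equilibria coincide.

*Convergence.* Because of the lag in GFPI, a maximum-norm estimate would give a larger base than $\kappa$. We use Euclidean norms over the iteration index instead.

Rescale so that $\alpha=1$. Let $(\pi,\mu,Q,V)$ be an equilibrium and $V^k$ the value of $\pi^k$ for $r(\mu^k)$. Put
$$D^k=Q^k-Q,\qquad d^k=V^k-V,\qquad h^k=r(\mu^k)-r(\mu).$$
Then $D^k_t=h^k_t+p_td^k_{t+1}$.

Fix a time and a state, and let $A=Q-V$ there. For $k\ge1$, we have $\pi^k_u\propto\pi_ue^{D^{k-1}_u}$ and $d^k=\langle\pi^k,D^k+A\rangle$. Also $\langle\pi,A\rangle=0$ and $\langle\pi,|A|\rangle\le\kappa$. If $\|D^{k-1}\|_\infty\le1$ at this state, expanding $\pi^k$ gives
$$d^k=\sum_u\pi_u\big(D^k_u+A_uD^{k-1}_u\big)+O_m\big(\|D^{k-1}\|_\infty(\|D^{k-1}\|_\infty+\|D^k\|_\infty)\big).\tag{4}$$

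Fix $K\ge n$ and define
$$\delta=\max_{K-n\le k\le K}\max_t\|\mu^k_t-\mu_t\|\le2,\qquad\epsilon=L\delta\sqrt T,\qquad e_t=\max_{x,u}\Big(\sum_{k=K-t}^KD^k_t(x,u)^2\Big)^{1/2}.$$
Consider (4) at time $t+1$, as a vector indexed by $k\in[K-t,K]$. Pair its linear part with a Euclidean unit vector $f$ supported on this range, and write $f^+_k=f_{k+1}$. The result is at most
$$e_{t+1}\sum_u\pi_u\|f+A_uf^+\|_2\le e_{t+1}\Big(\sum_u\pi_u\|f+A_uf^+\|_2^2\Big)^{1/2}=e_{t+1}\Big(1+\sum_u\pi_uA_u^2\Big)^{1/2}\le\kappa e_{t+1}.$$
Here the cross term vanishes because $\langle\pi,A\rangle=0$, and the last step is Lemma 3. The remainder in (4) has Euclidean norm at most $Ce_{t+1}^2$, with $C$ depending only on $m$. Thus $e_n\le\epsilon$ and, provided $e_{t+1}\le1$,
$$e_t\le\epsilon+\kappa e_{t+1}+Ce_{t+1}^2.$$

Suppose $L\sqrt T\kappa^n$ is sufficiently small in terms of $m$. We claim that $e_t\le2G\epsilon\kappa^{n-t}\le1$ for all $t$. If this holds at all later times, unrolling the recursion gives
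$$e_t\le G\epsilon\kappa^{n-t}\big(1+4CG^2\epsilon\kappa^{n-t}\big)\le2G\epsilon\kappa^{n-t},$$
which proves the claim by backward induction.

Applying Lemma 1(a) on the segment from $Q$ to $Q^K$ yields
$$\max_t\|\mu^{K+1}_t-\mu_t\|\le\sum_je_j\le2G^2L\sqrt T\kappa^n\delta\le\delta/2.$$
Each MF error is at most half the largest of the preceding $T$ errors, so the errors tend to zero. Then $D^K\to0$ and $\pi^K\to\pi$. ∎

## D Proof of Theorem 4

Rescale so that $\alpha=1$, and assume that $b:=RT$ and $LT$ are at most $1/20$. Keep the notation $D^k,h^k$ of Appendix C. All expectations and variances refer to the equilibrium policy $\pi$. We use a discrete analogue of the BMO seminorm and its energy inequality (Kazamaki 1994):
$$N(D)^2=\max_{t,x}\mathbb E_{t,x}\sum_{j\ge t}\operatorname{Var}_{\pi_j(\cdot\mid x_j)}D_j(x_j,\cdot),\qquad N_k=N(D^k).$$
Lemma 1(b) gives $N(Q)\le b$. Since $\|D^{k-1}\|_\infty\le2b\le1/10$ and $\pi^k\propto\pi e^{D^{k-1}}$, at every time and state
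$$\chi^2(\pi^k\,\|\,\pi)\le4\operatorname{Var}D^{k-1},\qquad\mathrm{KL}(\pi\,\|\,\pi^k)\le\operatorname{Var}D^{k-1}.\tag{5}$$
Let $g_t(x)=\langle\pi^k_t(\cdot\mid x)-\pi_t(\cdot\mid x),Q^k_t(x,\cdot)\rangle$. By (5) and Cauchy–Schwarz,
$$\max_{t,x}\mathbb E_{t,x}\sum_{j\ge t}|g_j(x_j)|\le M:=2N_{k-1}N(Q^k).\tag{6}$$

*An a priori bound.* Starting from $(t,x)$, consider
$$X_j=\sum_{t\le i<j}r_i(x_i,u_i,\mu^k_i)+V^k_j(x_j),\qquad t\le j\le n+1.$$
We have $|X_j|\le b$. The increment $X_{j+1}-X_j$ has conditional mean $-g_j(x_j)$, and its conditional second moment is at least $\operatorname{Var}Q^k_j(x_j,\cdot)$. Telescoping $X_j^2$ gives $N(Q^k)^2\le b^2+2bM$, and hence
$$N(Q^k)\le b+4bN_{k-1}.$$
It follows that $N_k\le2b+4bN_{k-1}$. For all large $k$, therefore, $N_{k-1}\le3b$ and $N(Q^k)\le2b$.

*Contraction.* Since $d^k_t=g_t+\langle\pi_t,D^k_t\rangle$, the table $D^k+g$ is the Q-function of $\pi$ for $h^k+g$. Adding $g$ does not change $N$, because $g$ does not depend on the action.

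By (6) and the Markov property,
$$\mathbb E_{t,x}\Big(\sum_j|g_j|\Big)^2\le2\,\mathbb E_{t,x}\sum_j|g_j|\sum_{i\ge j}|g_i|\le2M^2.$$
Pinsker's inequality for the trajectory laws and (5) give $\max_t\|\mu^k_t-\mu_t\|\le\sqrt2N_{k-1}$. For large $k$, Lemma 1(b) now yields
$$N_k\le\sqrt2\,LTN_{k-1}+\sqrt2M\le\big(\sqrt2\,LT+6b\big)N_{k-1}\le\tfrac12N_{k-1}.$$
So $N_k\to0$, and (5) shows that $\pi^k\to\pi$ at every time and state. Undoing the rescaling gives convergence for all $\alpha\ge20(L+R)T$. ∎
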